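\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{thmtools, thm-restate}
\usepackage{hyperref}

\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\title{A Short Proof for Approximating Stable Matchings with Ties of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Koenemann, Pashkovich and Tofigzade gave a $(3L-2)/(2L-1)$-approximation for maximum-cardinality stable matching with incomplete lists and ties of size at most $L$. We give a short proof that this ratio is achievable. The algorithm is one run of Gale--Shapley on parallel copies of the edges, followed by rounding. The analysis is a single count that uses no augmenting paths, and it bounds the integrality gap of the natural LP by the same ratio. The count also proves the guarantee for the original algorithm, once a restriction is placed on its forward step. Without the restriction, that algorithm can return an unstable matching.
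\end{abstract}

\section{Introduction}

A stable matching instance consists of a bipartite graph $G=(A\cup B,E)$, with \emph{men} $A$ and \emph{women} $B$, in which each node ranks its neighbours. An edge \emph{blocks} a matching if each of its two ends is unmatched or strictly prefers the other end to its partner. A matching with no blocking edge is \emph{stable}. Gale and Shapley~\cite{GS} showed that a stable matching always exists and can be found efficiently.

In many applications~\cite{Manlove13} the graph is incomplete and the rankings contain ties. Stable matchings may then differ in size, and finding a largest one is NP-hard~\cite{Manlove02}. Yanagisawa~\cite{Yanagisawa} ruled out ratios below $33/29$ unless $\mathrm{P}=\mathrm{NP}$, and ratios below $4/3$ under the unique games conjecture. For ties of arbitrary size, the ratio $3/2$ was achieved by McDermid~\cite{McDermid}, and in linear time by Paluch~\cite{Paluch} and Kir\'aly~\cite{Kiraly13}. Yokoi~\cite{Yokoi} obtained it by running Gale--Shapley on three copies of each edge, a technique taken further by Cs\'aji~\cite{Csaji}.

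Better ratios are possible when ties have size at most $L$. For $L=2$, Huang and Kavitha~\cite{HK} gave a $10/7$-approximation, whose ratio Chiang and Pashkovich~\cite{CP} showed to be $4/3$. Lam and Plaxton~\cite{LP} reached $1+(1-1/L)^L$ when only one side has ties. For ties on both sides and any $L$, Koenemann, Pashkovich and Tofigzade~\cite{KPT} (see also~\cite{Tofigzade}) obtained $(3L-2)/(2L-1)$. Their analysis splits the union of the output and an optimal matching into paths and cycles, and follows each augmenting path through a nested case analysis. We know of no simpler earlier proof.

\subsection{Our Contribution}

We give a new proof of the approximation bound of~\cite{KPT}.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Suppose that lists may be incomplete and that all ties, on either side, have size at most $L$. The algorithm of Section~\ref{sec:alg} runs in polynomial time and returns a stable matching $M$ with
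\[
|M|\ge \frac{2L-1}{3L-2}\,|\OPT|,
\]
where $\OPT$ is a stable matching of maximum cardinality.
\end{restatable}

Sections~\ref{sec:alg} and~\ref{sec:analysis} contain the whole proof. Its only outside ingredient is K\H{o}nig's edge-colouring theorem.

The bound in~\cite{KPT} is stated for a different algorithm, and Section~\ref{sec:kpt} shows that our count applies to that algorithm too (Theorem~\ref{thm:kpt}). There we have to restrict its forward step slightly. With the step as printed in the arXiv version, some executions end in an unstable matching (Example~\ref{ex:unstable}).

Our algorithm combines two known ideas. From~\cite{HK,KPT} we take the plan of building a multigraph of maximum degree $L$ and extracting a matching that covers the nodes of degree $L$. From Yokoi~\cite{Yokoi} we take three kinds of edge copies and their order, which encode ideas of Kir\'aly~\cite{Kiraly11} and of Hamada, Miyazaki and Yanagisawa~\cite{HMY}. We give each kind multiplicity $L$ and move one neutral copy of each edge ahead of the others.

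Two observations in our analysis also appear in~\cite{KPT}, which builds on~\cite{CP}: the stability of $\OPT$ prevents double charging, and the bound on ties enters through the pigeonhole principle. The new step is the accounting. We assign edges of the multigraph to edges of $\OPT$ so that every edge of $\OPT$ receives at least one, and receives at least $L$ if one of its ends has degree less than $L$. This is checked for one edge at a time, so paths and cycles never arise.

\section{Algorithm for Ties of Size at Most $L$}\label{sec:alg}

We let nodes rank their incident edges. For edges $e,g$ at a node $v$, we write $e>_v g$ if $v$ strictly prefers $e$, and $e\ge_v g$ if $v$ weakly prefers $e$. A \emph{tie} of $v$ is a class of equally ranked edges, possibly a single edge. The guarantee only improves as $L$ decreases, so we may assume $1\le L\le |A\cup B|$.

\subsection{How copies are ranked}

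Replace each edge $e=(a,b)$ by $3L$ parallel \emph{copies}. Of these, $L$ are \emph{favoured by $a$}, another $L$ are \emph{favoured by $b$}, and the remaining $L$ are \emph{neutral}. One neutral copy is singled out and called $e^*$. In the relations $>_v$ and $\ge_v$, a copy stands for its original edge.

Each node $v$ arranges its incident copies in a strict \emph{list}. It goes through its ties from best to worst, and for each tie $T$ it writes down
\begin{enumerate}
\item the copies of edges of $T$ that are favoured by $v$, then
\item the copies $e^*$ with $e\in T$, then
\item the other neutral copies of edges of $T$.
\end{enumerate}
After the last tie come all copies that are favoured by their other end. The order within each group is arbitrary.

\subsection{The algorithm}

The algorithm maintains a set $E'$ of copies, initially empty. Degrees refer to the multigraph $G'=(A\cup B,E')$, and a node is \emph{full} if its degree is $L$.

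\medskip\noindent
{\bf Stage 1.} Run Gale--Shapley with all capacities equal to $L$. That is, while some man is not full and has an untried copy, he tries the first such copy on his list by adding it to $E'$. If its woman now has degree $L+1$, she deletes from $E'$ the one of her copies that comes last on her list.

\begin{lemma}\label{lem:gs}
After Stage 1, every copy $c\notin E'$ is \emph{dominated} at one of its ends $v$. This means that $v$ is full and that all $L$ copies of $E'$ at $v$ precede $c$ on the list of $v$.
\end{lemma}
\begin{proof}
If $c$ was never tried, then its man is full and has tried only earlier copies. If $c$ was deleted, then its woman kept $L$ earlier copies, and since then she has only exchanged copies for earlier ones.
\qed
\end{proof}

\noindent
{\bf Stage 2.} Output a matching $M$ as in the next lemma, viewed as a matching of $G$.

\begin{lemma}\label{lem:round}
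The multigraph $G'$ has a matching $M$ that covers all full nodes and satisfies $L|M|\ge |E'|$.
\end{lemma}
\begin{proof}
By K\H{o}nig's theorem, the edges of a bipartite multigraph of maximum degree at most $L$ can be partitioned into $L$ matchings, and the partition can be found in polynomial time~\cite[Chapter~20]{Schrijver}. A full node meets all $L$ matchings. Take the largest one.
\qed
\end{proof}

\subsection{Stability of the output}

\begin{lemma}\label{lem:stable}
Every edge $e\in E$ has the following property.
\begin{description}
\item[(P1)] Some end $v$ of $e$ is full, and $f\ge_v e$ for every $f\in E'$ at $v$.
\end{description}
Consequently, $M$ is stable.
\end{lemma}
\begin{proof}
If all $L$ neutral copies of $e$ lie in $E'$, then either end will do. Otherwise a missing neutral copy is dominated at some end $v$, and every copy $f$ that precedes it there has $f\ge_v e$. This proves (P1). Since $v$ is full, $M$ matches $v$ along some $f\ge_v e$, so $e$ does not block $M$.
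\qed
\end{proof}

\subsection{Running time}

Each copy is tried at most once, so Stage 1 has at most $3L|E|$ iterations. Stage 2 is one bipartite edge colouring. Both take polynomial time.

\section{Analysis}\label{sec:analysis}

Lemma~\ref{lem:round} bounds $|E'|$ from above. To bound it from below, we let the copies in $E'$ pay for the edges of $\OPT$.

\subsection{Payments}

\begin{definition}\label{def:pay}
A copy $f\in E'$ \emph{pays for} an edge $e\in E$ if they have a common end $v$ such that
\begin{itemize}
\item $f$ is favoured by $v$, or
\item $f$ is neutral, and either $f>_v e$ or $f$ is a copy of $e$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:once}
Each copy pays for at most one edge of $\OPT$.
\end{lemma}
\begin{proof}
A copy favoured by $v$ pays only for edges at $v$, and $\OPT$ has at most one such edge. Suppose that a neutral copy of $g=(a,b)$ pays for two edges of $\OPT$. Then one of them, $e$, is at $a$, the other, $e'$, is at $b$, and neither equals $g$. Hence $g>_a e$ and $g>_b e'$, so $g$ blocks $\OPT$, a contradiction.
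\qed
\end{proof}

\begin{lemma}\label{lem:paid}
Every edge $e\in E$ has the following properties.
\begin{description}
\item[(P2)] At least one copy pays for $e$.
\item[(P3)] If some end of $e$ is not full, then at least $L$ copies pay for $e$.
\end{description}
\end{lemma}
\begin{proof}
If $e^*\in E'$, then $e^*$ pays for $e$. Otherwise $e^*$ is dominated at some end $v$. A copy that precedes $e^*$ on the list of $v$ is favoured by $v$, or is neutral and strictly better for $v$ than $e$, or equals $g^*$ for another edge $g$ in the tie of $e$. Copies of the first two kinds pay for $e$ if they lie in $E'$, and there are at most $L-1$ copies of the third kind. So one of the $L$ copies of $E'$ at $v$ pays for $e$, which proves (P2).

Now let $e$ have ends $u$ and $v$, where $u$ is not full. One of the $L$ copies of $e$ favoured by $v$ is then missing from $E'$, and it can be dominated only at $v$. Every copy that precedes it there is of one of the first two kinds. So all $L$ copies of $E'$ at $v$ pay for $e$, which proves (P3).
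\qed
\end{proof}

\subsection{The approximation ratio}

\mainthm*

\begin{proof}
Only the bound on $|M|$ remains to be shown. Since $M$ covers all full nodes, at most $|M|$ men and at most $|M|$ women are full. So at least $|\OPT|-|M|$ edges of $\OPT$ have a man who is not full, and at least $|\OPT|-|M|$ have a woman who is not full. By (P1), no edge is of both sorts.

By (P2) and (P3), each of these edges is paid for by at least $L$ copies, and every other edge of $\OPT$ by at least one. By Lemma~\ref{lem:once}, no copy is counted twice. With Lemma~\ref{lem:round}, this gives
\begin{equation}\label{eq:count}
L|M|\;\ge\;|E'|\;\ge\;|\OPT|+2(L-1)\bigl(|\OPT|-|M|\bigr),
\end{equation}
that is, $(3L-2)|M|\ge(2L-1)|\OPT|$.
\qed
\end{proof}

\subsection{Tightness with respect to the LP}

The natural LP relaxation maximizes $\sum_{e\in E}w_e$ over all $w\ge 0$ such that the edges at each node have total weight at most $1$, and
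\begin{equation}\label{eq:lp}
\sum_{e\ge_a g}w_e+\sum_{e\ge_b g}w_e-w_g\ge 1\qquad\text{for all } g=(a,b)\in E.
\end{equation}
Its integrality gap is at least $(3L-2)/(2L-1)$~\cite{IMY}. Our count gives the matching upper bound.

\begin{corollary}
If ties have size at most $L$, then every feasible $w$ of value $W$ satisfies $(2L-1)W\le(3L-2)|M|$.
\end{corollary}
\begin{proof}
We claim that the edges paid for by one copy have total weight at most $1$. This is clear for a favoured copy. For a neutral copy of $g=(a,b)$, let $p$ and $q$ be the weights of the edges strictly worse than $g$ at $a$ and at $b$. Then \eqref{eq:lp} gives $(1-p)+(1-q)-w_g\ge1$, so $p+q+w_g\le 1$, as claimed.

The edges with a full man weigh at most $|M|$ in total, and so do those with a full woman. Hence the count that gave \eqref{eq:count}, with each edge $e$ weighted by $w_e$, yields $L|M|\ge|E'|\ge W+2(L-1)(W-|M|)$.
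\qed
\end{proof}

\section{The Algorithm of Koenemann, Pashkovich and Tofigzade}\label{sec:kpt}

Stability and the bound \eqref{eq:count} were derived from the degree bound $L$, the two properties of $M$ in Lemma~\ref{lem:round}, and (P1)--(P3). We now check these for the algorithm of~\cite{KPT}. Theorem~\ref{thm:main} does not depend on this section.

\subsection{The algorithm and its running time}

Each man $a$ has a status $s(a)\in\{0,1,2\}$, initially $0$, and a subset $R(a)$ of his neighbourhood $N(a)$, initially empty. He is \emph{basic} while $s(a)=0$ and \emph{promoted} afterwards. The edges of $G'$ are the proposals currently held by women. A woman is \emph{popular} once she has rejected a proposal.

While some man $a$ is not full and has $R(a)\ne N(a)$, he sends a proposal to a best woman in $N(a)\setminus R(a)$. A woman $b$ takes every proposal that arrives. If she then has $L+1$, she gives one up by the first of the following steps that is possible. Here $\alpha$ is a man with a proposal at $b$, and $\beta\neq b$ is a woman whom $\alpha$ ties with $b$.
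\begin{description}
\item[Bounce.] If $\beta$ is not full, move one proposal of $\alpha$ from $b$ to $\beta$.
\item[Forward.] If $\alpha$ has at least two proposals at $b$ and none at $\beta$, and $\beta\notin R(\alpha)$, send one of them to $\beta$, who treats it as a new arrival.
\item[Reject.] Give the $j$-th proposal of $\alpha$ at $b$ the \emph{key} $(\alpha,s(\alpha),-j)$. Compare keys lexicographically, ordering the first entries by the preferences of $b$, with better men larger and tied men equal. Delete a proposal of smallest key, say from $\alpha$, and add $b$ to $R(\alpha)$. If now $R(\alpha)=N(\alpha)$ and $s(\alpha)<2$, increase $s(\alpha)$ by one and empty $R(\alpha)$.
\end{description}
The output is a largest matching of $G'$ among those that cover all full nodes. It can be found by weighted bipartite matching, and it has both properties in Lemma~\ref{lem:round}.

We add one restriction to the rules of~\cite{KPT}.
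\begin{description}
\item[$(*)$] The forward step may choose a promoted man $\alpha$ only if the proposal that has just arrived at $b$ is his.
\end{description}

\begin{theorem}\label{thm:kpt}
If ties have size at most $L$, then every execution of this algorithm with restriction $(*)$ takes polynomial time and returns a stable matching $M$ with $(3L-2)|M|\ge(2L-1)|\OPT|$.
\end{theorem}

We start with the running time. Full women stay full, so there are at most $L|B|$ bounces. After rejecting $\alpha$, a woman receives nothing more from him until his status changes, so there are at most $3L|E|$ rejections. Each forward increases the number of adjacent pairs in $G'$. This number is at most $|E|$, and only a bounce or a rejection can lower it, by at most one. So the number of forwards is polynomial too. Finally, the men send at most $L|A|$ proposals plus one for each rejection.

\subsection{The approximation ratio}

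In the next lemma, parts (a) and (c) refer to moments at which $b$ is not handling an arrival. The lemma plays the role of Remarks~1 and~2 in~\cite{KPT}.

\begin{lemma}\label{lem:popular}
The following hold from the first rejection by a woman $b$ onwards.
\begin{enumerate}
\item[(a)] If $b$ holds a proposal of $\alpha$, and $\alpha$ ties $\beta\ne b$ with $b$, then $\beta$ is full. If moreover $\alpha$ is basic and has at least two proposals at $b$, then $\beta$ holds a proposal of $\alpha$ or $\beta\in R(\alpha)$.
\item[(b)] A bounce or forward by $b$ gives up a proposal of the man whose proposal has just arrived. Thus her holdings change only through rejections.
\item[(c)] After rejecting a proposal with key $\kappa$, she holds only keys at least $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds just after each rejection by $b$, because no bounce or forward was possible. It persists while her holdings stay the same. Indeed, full women stay full, and $R(\alpha)$ only grows while $\alpha$ is basic. Also, $\beta$ can lose her last proposal of $\alpha$ only by rejecting it: a forward leaves one behind, and a bounce needs a woman in the same tie who is not full.

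When a proposal of $a$ arrives at $b$, part (a) and $(*)$ exclude a bounce or forward for every $\alpha\ne a$. So (a) and (b) follow by induction on time. Part (c) follows from (b), since a rejection removes a smallest key and statuses never decrease.
\qed
\end{proof}

View each proposal in the final $G'$ as a copy of its edge. Declare it \emph{favoured by its man} if its woman is not popular, \emph{favoured by its woman} if its man is promoted, and \emph{neutral} otherwise. The first two cases exclude each other, since a promoted man has been rejected by all his neighbours. Definition~\ref{def:pay} and Lemma~\ref{lem:once} now apply unchanged, and the next lemma completes the proof of Theorem~\ref{thm:kpt}.

\begin{lemma}
Every edge $e=(a,b)\in E$ satisfies (P1), (P2) and (P3).
\end{lemma}
\begin{proof}
\emph{Suppose that $b$ has rejected $a$.} Let $(a,s,-j)$ be the key of the last proposal of $a$ that she rejected. She is full, and by Lemma~\ref{lem:popular}(c) all her keys are at least $(a,s,-j)$. This gives (P1) with $v=b$. It also shows that each of her proposals pays for $e$ unless it comes from a basic man $\alpha\ne a$ whom she ties with $a$.
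\begin{itemize}
\item If $a$ is not full, he stopped with status $2$ and $R(a)=N(a)$. So $s=2$, and she holds no proposal of such a man $\alpha$. This gives (P3).
\item If $b$ holds a proposal of $a$, it pays for $e$. Otherwise $j=1$ by Lemma~\ref{lem:popular}(b). Then each of the at most $L-1$ such men $\alpha$ has at most one proposal at $b$, since a second one would have key $(\alpha,0,-2)<(a,s,-1)$. This gives (P2).
\end{itemize}

\emph{Suppose that $b$ has never rejected $a$.} Then $a$ is basic and $b\notin R(a)$ throughout, so $a$ ends up full. He proposes only to women at least as good as $b$, and bounces and forwards stay within a tie. This gives (P1) with $v=a$. Each of his proposals pays for $e$ unless it is held by a popular woman $b'\ne b$ whom he ties with $b$. Apply Lemma~\ref{lem:popular}(a) to $b'$, with $\alpha=a$ and $\beta=b$.
\begin{itemize}
\item If $b$ is not full, no such woman $b'$ holds a proposal of $a$. This gives (P3).
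\item If $b$ holds a proposal of $a$, it pays for $e$. Otherwise each of the at most $L-1$ such women $b'$ holds at most one proposal of $a$. This gives (P2).\qed
\end{itemize}
\end{proof}

\subsection{Why the forward step is restricted}

A promotion empties $R(\alpha)$, which can make old proposals of $\alpha$ eligible for forwarding. Without $(*)$, a woman may then trade one of them for a proposal from a man worse than one she has rejected. The stability proof in~\cite[Lemma~2]{KPT} relies on this never happening.

\begin{example}\label{ex:unstable}
Let $L=3$. The preferences below run from best to worst, with ties in parentheses.
\[
\begin{array}{l@{\qquad}l@{\qquad\qquad}l@{\qquad}l}
a_1:(b_1\ b_2) & a_5: b_2\ b_5 & b_1: a_2\ a_1\ a_7\ a_3 & b_5: a_5\\
a_2:(b_1\ b_3) & a_6: b_2\ b_6 & b_2: a_4\ (a_1\ a_5\ a_6) & b_6: a_6\\
a_3:(b_1\ b_4) & a_7: b_1 & b_3: a_2\ a_4 & \\
a_4:(b_2\ b_3\ b_4) & & b_4: a_3\ a_4 &
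\end{array}
\]
The following is an execution without $(*)$.
\begin{enumerate}
\item Fill $b_1$ with $a_7,a_7,a_7$, fill $b_2$ with $a_4,a_5,a_6$, fill $b_3$ with $a_2,a_2,a_4$, and fill $b_4$ with $a_3,a_3,a_4$. No bounce is possible from now on.
\item Man $a_1$ proposes to $b_2$, who rejects him. He then proposes three times to $b_1$, who rejects $a_7$ three times, so $a_7$ stops.
\item Man $a_2$ proposes to $b_1$, who rejects one proposal of $a_1$. Now $a_1$ is promoted and $R(a_1)=\varnothing$.
\item Man $a_3$ proposes to $b_1$, who forwards a proposal of $a_1$ to $b_2$. This violates $(*)$. Woman $b_2$ rejects $a_5$.
\item Man $a_1$ proposes to $b_2$, who rejects $a_6$. Finally $a_5$ fills $b_5$, and $a_6$ fills $b_6$.
\end{enumerate}
The matching $\{(a_1,b_2),(a_2,b_3),(a_3,b_1),(a_4,b_4),(a_5,b_5),(a_6,b_6)\}$ lies in $G'$ and covers every node except $a_7$, so it is a valid output. It is blocked by $(a_7,b_1)$.
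\end{example}

\end{document}
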